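# Truthful and Differentially Private Budget Limited Crowdsourcing with Submodular Values

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsourcing platform with a hard budget wants to hire valuable users, learn their true costs, and keep those costs from leaking through its payments. Earlier work reconciled these goals, with approximate truthfulness, when all users are equally valuable and only a common price is protected. We show that for every monotone submodular value function and every $\epsilon\in(0,1]$, some offline mechanism is exactly truthful in expectation, is always individually rational and within budget, and obtains an $\Omega(\epsilon)$ fraction of the optimum in expectation. There is no additive loss, and no dependence on the number of users or the range of costs. The winners and payments are $\epsilon$-jointly differentially private. Moreover, even the complete record of the auction is $\epsilon$-private, except for the fact that each winner's bid is at most her base price. The order $\epsilon$ is optimal, and for XOS values a further logarithmic loss is unavoidable. This is an existence result: the mechanism does not run in polynomial time, and its constant is large.

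## 1 Introduction

In mobile crowdsourcing, a platform pays users to collect data. Their contributions usually overlap, since two users who travel the same streets are worth little more than one. The platform's value is therefore commonly modelled by a monotone submodular function. Singer [2] showed that a truthful mechanism can obtain a constant fraction of the optimal value without exceeding a given budget.

The costs that such a mechanism elicits are sensitive, because they can reveal where a user lives or travels. Han, Liu, Tang, Xiao and Luo [1] asked whether truthfulness, budget feasibility and high revenue are compatible with Differential Privacy (DP) for costs. They gave a positive answer for users of identical value, by privately choosing one price from a finite list. Their offline mechanism is approximately truthful, and it protects the price but not the set of winners. They left heterogeneous values as an open problem.

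Submodular values change the nature of this problem. The right price for a user now depends on who else is hired. In a greedy mechanism, one hire can change every later price, so each payment is a fresh observation of the other users' costs. Noise added to payments can break the budget or pay a winner less than her cost. The alternative of publishing a private signal, from which users work out their own outcomes, has been developed for separable objectives with large supplies [6], [7].

### 1.1 Our Contributions

We determine the price of privacy for monotone submodular values up to a constant factor.

1) We construct an $O(1/\epsilon)$-approximate mechanism that is exactly truthful in expectation, individually rational, budget feasible and $\epsilon$-jointly differentially private (Theorem 1). Costs are arbitrary nonnegative reals, and no large-market assumption is made.

2) The mechanism also resists an attacker who sees every winner and every payment. Up to a factor $e^\epsilon$, this attacker learns nothing about a loser. About a winner, the attacker learns only that her bid is at most her base price. All winners but at most one are paid exactly that price, so for them individual rationality already forces this disclosure.

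3) Either privacy guarantee alone forces a ratio of $\Omega(1/\epsilon)$. For XOS values with $m$ users, joint privacy forces $\Omega(\log m/\epsilon)$ (Theorem 2), although a constant ratio is possible without privacy [3].

The main idea is to sample a whole team, together with its prices, from a distribution that does not depend on the bids, conditioned on every member accepting. Each price is drawn at the scale of the member's egalitarian share of the team's value. Adding one member changes the *product* of all the other shares by at most a factor $e$. As a result, the privacy loss does not grow with the size of the team.

Sec. 2 gives the model and the main theorem. Sec. 3 designs a mechanism for a given revenue scale, and Sec. 4 removes the need to know the scale. Sec. 5 proves the lower bounds, Sec. 6 reviews related work, and Sec. 7 concludes.

## 2 Problem Formulation

There are users $[m]=\{1,\dots,m\}$, a budget $W>0$, and a public value function $f:2^{[m]}\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. Outside Sec. 5, $f$ is monotone and submodular. We write $S+j=S\cup\{j\}$, $f(j)=f(\{j\})$ and $f(j|S)=f(S+j)-f(S)$. For a vector $\mathbf b$, we write $b(S)=\sum_{j\in S}b_j$.

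User $j$ has a private cost $c_j\ge0$ and submits a bid $b_j\in[0,\infty]$. She is *affordable* if $b_j\le W$. Let
$$\mathrm{OPT}(A)=\max\{f(S):S\subseteq A,\ b(S)\le W\},\qquad R_{opt}=\mathrm{OPT}([m]).$$

A mechanism maps the bids to a random *record* $o=(x_j,p_j,y_j)_{j\in[m]}$. Here $x_j\in\{0,1\}$ indicates whether $j$ is in the winner set $\mathcal N$. A winner is paid a base price $p_j\ge 0$, which we simply call her *price*, plus a *bonus* $y_j\ge0$. Losers have $p_j=y_j=0$. The revenue is $\mathbb E f(\mathcal N)$. We write $o_{-i}$ for the record with user $i$'s entry deleted.

**Definition 1.** *A mechanism is individually rational if, with probability one, $p_j\ge b_j$ for every winner. It is budget feasible if, with probability one, $\sum_j(p_j+y_j)\le W$. It is truthful in expectation if, whatever the others bid, the bid $b_j=c_j$ maximizes $\mathbb E[p_j+y_j-c_jx_j]$.*

A user who bids more than $W$ can never win. Ordinary $\epsilon$-DP for the whole record would therefore forbid hiring anyone. The standard relaxation is due to Kearns et al. [5].

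**Definition 2.** *A mechanism is $\epsilon$-jointly differentially private ($\epsilon$-JDP) if, for all $\mathbf b,\mathbf b'$ differing only in coordinate $i$ and every event $E$,*
$$\mathbb P_{\mathbf b}\{o_{-i}\in E\}\le e^\epsilon\,\mathbb P_{\mathbf b'}\{o_{-i}\in E\}.$$

This definition says nothing about an attacker who sees user $i$'s own payment, as the attacker in [1] does. We therefore add a second requirement.

**Definition 3.** *Let $\mathbf b,\mathbf b'$ differ only in coordinate $i$. A record is compatible with both if either $i$ loses or $p_i\ge\max\{b_i,b_i'\}$. A mechanism is $\epsilon$-record private if, for all such $\mathbf b,\mathbf b'$ and every event $E$ consisting of compatible records,*
$$\mathbb P_{\mathbf b}\{o\in E\}\le e^\epsilon\,\mathbb P_{\mathbf b'}\{o\in E\}.$$

**Example 1:** Offer every user the price $W/m$, and hire each user who accepts with probability $1-e^{-\epsilon}$, independently. Both privacy definitions hold, but the revenue may be zero. Paying the same winners their bids would still satisfy Definition 2, but would violate Definition 3.

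**Theorem 1.** *For every monotone submodular $f$ and every $\epsilon\in(0,1]$, there is a mechanism that is truthful in expectation, individually rational, budget feasible, $\epsilon$-JDP and $\epsilon$-record private. It pays a bonus to at most one user, and for every bid vector,*
$$\mathbb E f(\mathcal N)\ \ge\ \frac{\epsilon}{C}\,R_{opt},\qquad C=1.1\times10^6 .$$
*If the bonus is omitted, all these properties remain except exact truthfulness. In that case no false bid gives more than $1+\epsilon/20$ times the truthful expected utility.*

We have not optimized $C$. In Secs. 3 and 4 we rescale money and fix
$$W=4,\qquad k=\lceil 20/\epsilon\rceil,\qquad \gamma=1/k\le 1/20 .$$

## 3 Mechanism Design for a Given Revenue Scale

Fix a scale $V>0$ and a set $Y$ of users with $0<f(j)\le V/2$ for all $j\in Y$. Put
$$g(S)=\min\{f(S)/V,\,1\},$$
which is again monotone and submodular. We use one unit of the budget for prices and reserve three units for the bonus.

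### 3.1 Egalitarian Shares

For $S\subseteq Y$, let
$$P(S)=\{p\in\mathbb R_{\ge0}^S:\ p(T)\le g(T)\text{ for all }T\subseteq S\}.$$
This polytope contains a positive vector. Hence $\sum_{j\in S}\ln p_j$ has a unique maximizer $\phi(S)$ on it, and $\phi(S)$ is positive. This vector is the lexicographically optimal base of Fujishige [10], also known as the egalitarian solution of Dutta and Ray [11].

The next lemma collects the facts we need. Parts (a) and (b) are classical; see [10], [12]. Part (c) is the argument behind the factor $1/e$ of Cole, Gkatzelis and Goel [13].

**Lemma 1.** *For $S\subseteq Y$ and $i\in Y\setminus S$:*

*(a) $\sum_{j\in S}\phi_j(S)=g(S)$, and $\phi_i(S+i)\ge g(i|S)$;*

*(b) $\phi_j(S+i)\le\phi_j(S)$ for all $j\in S$;*

*(c) $\sum_{j\in S}\ln\big(\phi_j(S)/\phi_j(S+i)\big)\le1$.*

*The identity in (a) also holds for $S=Y$.*

*Proof:* Let $\phi$ be the share vector of any set, and call $T$ *tight* if $\sum_{j\in T}\phi_j=g(T)$. By submodularity, tight sets are closed under union and intersection. Every member $j$ lies in a tight set, since otherwise $\phi_j$ could be increased.

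Let $D_j$ be the smallest tight set containing $j$. If some $l\in D_j$ had $\phi_l>\phi_j$, moving a little mass from $l$ to $j$ would preserve feasibility and increase the objective. So every level set $\{j:\phi_j\le t\}$ is a union of sets $D_j$, and is tight.

In particular the whole set is tight, which gives the identity in (a). It follows that $\phi_i(S+i)=g(S+i)-\sum_{j\in S}\phi_j(S+i)\ge g(i|S)$.

Now write $\psi=\phi(S)$ and $\chi=\phi(S+i)$. Suppose that $\chi_j>\psi_j=t$. Let $L=\{l\in S:\psi_l\le t\}$ and $K=\{l\in S+i:\chi_l\le t\}$. The set $D=L\setminus K$ contains $j$. Tightness, feasibility and submodularity give
$$t|D|<\chi(D)\le g(L\cup K)-g(K)\le g(L)-g(L\cap K)\le\psi(D)\le t|D|.$$
This contradiction proves (b).

Finally, $(\psi,0)\in P(S+i)$ by monotonicity. The derivative of the objective at $\chi$ in the direction $(\psi,0)-\chi$ is therefore nonpositive. This says $\sum_{j\in S}(\psi_j/\chi_j-1)\le1$, and (c) follows from $\ln u\le u-1$. □

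**Example 2:** If all users collect the same data, so that $g(S)=1/2$ for $S\neq\emptyset$, then $\phi_j(S)=1/(2|S|)$. Part (c) becomes $(1+1/|S|)^{|S|}\le e$.

### 3.2 The ESP Mechanism

An *offer* is a pair $(S,p)$ with $S\subseteq Y$ and $p\in\mathbb R_{\ge0}^S$. It is *acceptable* if $p_j\ge b_j$ for all $j\in S$. We give offers the following density with respect to Lebesgue measure, with the empty offer having mass one:
$$\omega(S,p)=\mathbf 1\{p\in P(S)\}\prod_{j\in S}\frac{\gamma}{e}\,\kappa(\phi_j(S),p_j),\qquad \kappa(s,z)=\frac{s}{(s+z)^2}.\tag{1}$$
The density $\omega$ does not depend on the bids. Of the next two inequalities, the first will give privacy and the second will give revenue.

**Lemma 2.** *For every offer $(S,p)$ and every $i\in Y\setminus S$,*
$$\int_0^\infty\omega(S+i,(p,z))\,dz\le\gamma\,\omega(S,p),\tag{2}$$
$$\phi_i(S+i)\,\omega(S+i,(p,z))\ge\frac{\gamma}{4e^2}\,\omega(S,p)\quad\text{for }0\le z\le g(i|S).\tag{3}$$

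*Proof:* We have $|\partial\ln\kappa/\partial\ln s|=|1-2s/(s+z)|\le1$. By Lemma 1(b) and (c),
$$e^{-1}\le\prod_{j\in S}\frac{\kappa(\phi_j(S+i),p_j)}{\kappa(\phi_j(S),p_j)}\le e .$$
Inequality (2) follows because $\int_0^\infty\kappa(s,z)\,dz=1$, and because $(p,z)\in P(S+i)$ implies $p\in P(S)$.

For (3), we may assume $p\in P(S)$. For every $T\subseteq S$ we have $p(T)+z\le g(T)+g(i|T)=g(T+i)$, so $(p,z)\in P(S+i)$. Also $z\le\phi_i(S+i)$ by Lemma 1(a), and $s\,\kappa(s,z)\ge1/4$ whenever $z\le s$. □

Let $Z(\mathbf b)$ be the total $\omega$-mass of the acceptable offers, so $1\le Z(\mathbf b)<\infty$. Sampling an acceptable offer is only approximately truthful, because a user can slightly reduce $Z$ by overbidding. The bonus cancels this incentive exactly. For $j\in Y$, define
$$M_j(z)=\frac{Z(z,b_{-j})}{Z(\infty,b_{-j})}-1,\qquad J_j(z)=\int_z^\infty M_j(u)\,du,\qquad \beta_j(z)=J_j(z)\,\frac{1+M_j(b_j)}{(1+M_j(z))^2}.$$

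**Algorithm 1: Egalitarian Share Pricing, $\mathrm{ESP}(Y,V)$**

1. Draw an acceptable offer $(S,p)$ with density $\omega(S,p)/Z(\mathbf b)$.
2. Hire $\mathcal N=S$ at the prices $p$.
3. Select at most one member of $S$, choosing $j$ with probability $\beta_j(p_j)/3$. Pay her the bonus $y_j=3$.

The function $M_j(z)$ is a ratio of two masses. The numerator is that of the offers that contain $j$ at a price of at least $z$ and are acceptable to the others. The denominator is that of the acceptable offers without $j$.

Thus $M_j(z)=\int_z^\infty\nu_j(u)\,du$ for some $\nu_j\ge0$ that does not depend on $b_j$ and vanishes above $1/2$. User $j$ is hired at price $z\ge b_j$ with density $\nu_j(z)/(1+M_j(b_j))$. By (2), $M_j\le\gamma$. Since $M_j$ is nonincreasing,
$$(1+\gamma)^{-1}J_j(z)\le\beta_j(z)\le(1+\gamma)J_j(z)\qquad\text{for }z\ge b_j.\tag{4}$$

**Lemma 3.** *The probabilities in line 3 sum to at most $1/2$. ESP is individually rational, budget feasible and truthful in expectation. Without line 3, no false bid gives more than $1+\gamma$ times the truthful expected utility.*

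*Proof:* Since $J_j(z)=\int_z^\infty(u-z)\nu_j(u)\,du$, we have
$$\sum_{j\in Y}\frac{J_j(b_j)}{1+M_j(b_j)}=\mathbb E\sum_{j\in S}(p_j-b_j)\le\mathbb E\,g(S)\le1 .$$
By (4) and the monotonicity of $J_j$, every acceptable offer satisfies $\sum_{j\in S}\beta_j(p_j)\le(1+\gamma)^2\le3/2$. This proves the first claim. The total payment is at most $g(S)+3\le W$, and the sampled offer is acceptable.

For truthfulness, fix $j$, drop the subscripts, and let $b$ be her bid. She wins with probability $h(b)=M(b)/(1+M(b))$, which is nonincreasing. Her expected price is $b\,h(b)+J(b)/(1+M(b))$. Integration by parts shows that her expected bonus is
$$\int_b^\infty J(z)\frac{\nu(z)}{(1+M(z))^2}\,dz=-\frac{J(b)}{1+M(b)}+\int_b^\infty h(z)\,dz .$$
Her expected total payment is thus $b\,h(b)+\int_b^\infty h$, which is Myerson's payment [14]. With true cost $c$, her expected utility is $(b-c)h(b)+\int_b^\infty h$. Since $h$ is nonincreasing, this is at most $\int_c^\infty h$, its value at $b=c$.

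Without the bonus, her utility is $\int_b^\infty(z-c)\nu(z)\,dz/(1+M(b))\le J(c)$. Bidding $c$ gives at least $J(c)/(1+\gamma)$. □

### 3.3 Performance Analysis

Let $Q_{\mathbf b}$ be the law of the record produced by ESP. For a fixed user $i$, write $\mathbf b^0=(\infty,b_{-i})$. Bidding $\infty$ has the same effect as being removed from $Y$.

**Lemma 4.** *(a) If $\mathbf b,\mathbf b'$ differ only in coordinate $i$, and $E$ consists of records compatible with both, then $Q_{\mathbf b}(E)\le e^{5\gamma}Q_{\mathbf b'}(E)$.*

*(b) We have $Q_{\mathbf b}\{i\in\mathcal N\}\le\gamma$. For every event $E$,*
$$Q_{\mathbf b}\{i\in\mathcal N,\ o_{-i}\in E\}\le2\gamma\,Q_{\mathbf b^0}\{o_{-i}\in E\}.$$

*Proof:* We may assume $i\in Y$. By (2), $Z(\mathbf b^0)\le Z(\mathbf b)\le(1+\gamma)Z(\mathbf b^0)$. So the density of a compatible offer changes by at most a factor $1+\gamma$ between $\mathbf b$ and $\mathbf b'$.

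Next consider the bonus. For $j\ne i$, passing from $\mathbf b^0$ to $\mathbf b$ multiplies each of the two masses defining $M_j(z)$ by a factor in $[1,1+\gamma]$, again by (2). Hence $J_j$ is within a factor $1+\gamma$ of its value $J_j^0$ at $\mathbf b^0$. For $j=i$, it does not change at all.

By (4), $\beta_j(p_j)$ is within a factor $(1+\gamma)^2$ of $J_j^0(p_j)$. It therefore changes by at most $\theta=(1+\gamma)^4$ between $\mathbf b$ and $\mathbf b'$. The probability of paying no bonus is at least $1/2$ and changes additively by at most $(\theta-1)/2$, so it too changes by at most a factor $\theta$. This proves (a).

For (b), user $i$ wins with probability at most $M_i(b_i)\le\gamma$. Now integrate out $p_i$. By (2), the density with which $i$ wins and the others receive the offer $(S,p)$ is at most $\gamma$ times the density of $(S,p)$ under $\mathbf b^0$.

Given the offer, a bonus to $j\ne i$ is at most $\theta\le2$ times as likely as under $\mathbf b^0$. The event that nobody other than $i$ gets a bonus is at most twice as likely, because under $\mathbf b^0$ its probability is at least $1/2$. □

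A user may be unlikely to receive a price near her marginal value. By (3), this happens only when her share is correspondingly large, and the shares add up to the team's value. This gives the revenue bound.

**Lemma 5.** *Suppose that $Y$ contains $\ell\le k$ disjoint sets $O$, each with $b(O)\le W$ and $f(O)\ge5V$. Then the revenue of $\mathrm{ESP}(Y,V)$ is at least $\gamma\ell V/62$.*

*Proof:* Assume $\ell\ge1$. By Lemma 1(a),
$$\mathbb E\,g(S)=\sum_{i\in Y}\mathbb E\big[\mathbf 1\{i\in S\}\phi_i(S)\big].$$
In the $i$th term, write each team containing $i$ as $S+i$. Keep only the prices $z\in[b_i,g(i|S)]$ for $i$, and apply (3). Since $g(i|S)=0$ for $i\in S$, we obtain
$$\mathbb E\,g(S)\ge\frac{\gamma}{4e^2}\,\mathbb E\sum_{i\in Y}\big(g(i|S)-b_i\big)_+ .\tag{5}$$

Let $q=\mathbb P\{f(S)\le V/2\}$. On this event, $g(i|S)=f(i|S)/V$ for all $i\in Y$. Each of the given sets $O$ then satisfies
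$$\sum_{i\in O}\big(g(i|S)-b_i\big)\ge\frac{f(O)-f(S)}{V}-4\ge\frac12 .$$
So (5) gives $\mathbb E\,g(S)\ge\gamma\ell q/(8e^2)$. We also have $\mathbb E\,g(S)\ge(1-q)/2$. Combining the two, and using $\gamma\ell\le1$,
$$1\le\Big(\frac{8e^2}{\gamma\ell}+2\Big)\mathbb E\,g(S)\le\frac{62}{\gamma\ell}\,\mathbb E\,g(S).$$
The lemma follows from $f\ge Vg$. □

## 4 Mechanism Design for an Unknown Revenue Scale

Following [3], we estimate the scale from a random sample of users, who are then excluded from ESP. The new difficulty is that one valuable user can move the right scale arbitrarily far, and the prices paid to much less valuable users would reveal this. We therefore draw a cutoff $t$ together with the scale, and exclude users whose value is at most $t/2$. The cutoffs are weighted so that a sampled user can at most double any weight.

### 4.1 The Scale-Free Mechanism

Let $\mathbb D=\{2^n:n\in\mathbb Z\}$. For $X\subseteq[m]$ and $t,V\in\mathbb D$, define
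$$r_X(t)=\mathrm{OPT}(\{j\in X:f(j)\le t\}),$$
$$\alpha_X(t,V)=\frac{r_X(t)-r_X(t/2)+t}{V}\;\mathbf 1\{42V\ge\mathrm{OPT}(X)\},$$
$$Y_X(t,V)=\{j\notin X:\ t/2<f(j)\le V/2\}.$$

Call a record *empty* if it has no winner. Let $Q^+_{X,t,V}$ be the law of $\mathrm{ESP}(Y_X(t,V),V)$ restricted to nonempty records, without renormalization.

Fix a public order of the users by nonincreasing $f(j)$. Let $\sigma_X$ be the unit mass on the record that hires only the first affordable user of $X$, at price $W$ and with no bonus. If $X$ has no affordable user, let $\sigma_X=0$.

**Algorithm 2: Scale-Free ESP (SF-ESP)**

1. With $X$ containing each user independently with probability $\gamma$, form the measure
$$\Pi_{\mathbf b}=\frac1{200}\,\mathbb E_X\Big[\sigma_X+\sum_{t,V\in\mathbb D}\alpha_X(t,V)\,Q^+_{X,t,V}\Big].\tag{6}$$
2. Output a nonempty record according to $\Pi_{\mathbf b}$. With the remaining probability, output the empty record.

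The average over $X$ is taken before sampling, because the mass in brackets is bounded only on average. The next lemma shows that the algorithm is well defined.

**Lemma 6.** *The total mass of $\Pi_{\mathbf b}$ is at most $1/2$. Each user wins with probability at most $\gamma/2$.*

*Proof:* Write $U=\mathrm{OPT}(X)$. Split $\alpha_X$ into an *increment part*, with numerator $r_X(t)-r_X(t/2)$, and a *padding part*, with numerator $t$.

The increments are nonnegative and sum to $U$. If $U>0$, then $\sum_{V\ge U/42}1/V\le84/U$. So the increment parts sum to at most $84$ over all pairs $(t,V)$.

For a fixed user $j$ with $f(j)>0$, the padding parts of the pairs with $j\in Y_X(t,V)$ sum to at most
$$\sum_{t<2f(j)}\ \sum_{V\ge2f(j)}\frac tV\le4.\tag{7}$$
By Lemma 4(b), she wins any one run of ESP with probability at most $\gamma$. Since $\sigma_X$ can hire a user only if she is in $X$, every user wins with probability at most $(1+84+4)\gamma/200\le\gamma/2$.

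It remains to bound the total mass of the padding parts. Only pairs with $t\le V/2$ have $Y_X(t,V)\ne\emptyset$. Those with $t\le2U$ contribute nothing if $U=0$. Otherwise they contribute at most
$$\sum_{V\ge U/42}\min\{1,4U/V\}\le8+2=10 .$$

Pairs with $t>2U$ can hire only affordable users with $f(j)>U$. Let $n_X$ be the number of such users. By Lemma 4(b) and (7), these pairs contribute at most $4\gamma n_X$. All of these users precede every affordable member of $X$ in the public order, so $\mathbb E\,n_X\le1/\gamma$.

The total mass is therefore at most $(1+84+10+4)/200<1/2$. □

### 4.2 Privacy Analysis

The weights $\alpha_X$ are stable in one direction only. As observed by Ghazi et al. [15], subsampling turns such a bound into a two-sided one.

**Lemma 7.** *SF-ESP is $\epsilon$-JDP and $\epsilon$-record private.*

*Proof:* Fix $i$ and $\mathbf b$. Let $\mathbb P$ and $\mathbb P^0$ be the output laws on $\mathbf b$ and on $\mathbf b^0=(\infty,b_{-i})$.

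*Case 1: nonempty records in which $i$ loses.* Condition on $X\setminus\{i\}$. Under $\mathbf b^0$, the bracket in (6) does not depend on whether $i\in X$. Call this measure $\Lambda$, and let $r^0$ be the corresponding function $r_X$. We compare it with the bracket under $\mathbf b$.

If $i\notin X$, the weights and $\sigma_X$ are unchanged. By Lemma 4(a), the bracket lies between $e^{-5\gamma}\Lambda$ and $e^{5\gamma}\Lambda$ on these records.

If $i\in X$, the ESP laws are unchanged, and $\sigma_X$ is either unchanged or hires $i$. By submodularity, $r^0(t)\le r_X(t)\le r^0(t)+t$ for all $t$. Hence
$$r_X(t)-r_X(t/2)+t\le2\big(r^0(t)-r^0(t/2)+t\big).$$
The indicator in $\alpha_X$ can only decrease. So the bracket lies between $0$ and $2\Lambda$ on these records.

For $\gamma\le1/20$, we have $(1-\gamma)e^{-5\gamma}\ge1-7\gamma$ and $(1-\gamma)e^{5\gamma}+2\gamma\le1+7\gamma$. Averaging shows that $\mathbb P$ lies between $(1-7\gamma)\mathbb P^0$ and $(1+7\gamma)\mathbb P^0$ on these records.

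*Case 2: the empty record.* By Lemma 6, it has probability at least $1/2$ under $\mathbb P^0$. By Case 1 and Lemma 6, its probability under $\mathbb P$ differs by at most $7\gamma/2+\gamma/2=4\gamma$. The two cases together give, for every event $E$,
$$(1-8\gamma)\,\mathbb P^0\{o_{-i}\in E\}\le\mathbb P\{i\notin\mathcal N,\ o_{-i}\in E\}\le(1+7\gamma)\,\mathbb P^0\{o_{-i}\in E\}.\tag{8}$$
For the upper bound, note that the probability of the empty record can increase by at most $7\gamma/2$.

*Case 3: records in which $i$ wins.* For every event $E$,
$$\mathbb P\{i\in\mathcal N,\ o_{-i}\in E\}\le2\gamma\,\mathbb P^0\{o_{-i}\in E\}.\tag{9}$$
Indeed, if another user also wins, the record comes from an ESP term with $i\notin X$, and Lemma 4(b) applies. The probability that $i$ wins alone is at most $\gamma/2$, while the empty record has probability at least $1/2$ under $\mathbb P^0$.

Moreover, on records in which $i$ wins and which are compatible with two of her bids, the laws under those bids differ by at most $e^{5\gamma}\le e^\epsilon$. For the ESP terms this is Lemma 4(a), because their weights do not depend on $b_i$ when $i\notin X$. The term $\sigma_X$ is the same for all affordable bids.

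The law $\mathbb P^0$ does not depend on $b_i$. By (8), (9) and the preceding paragraph, both privacy definitions hold provided that $(1+9\gamma)/(1-9\gamma)\le e^\epsilon$. This follows from $9\gamma\le0.45\epsilon$, the convexity of $\ln\frac{1+u}{1-u}$ on $[0,1)$, and $1.45/0.55<e$. □

### 4.3 Performance Analysis on the Revenue

Both the sampling rate and the hiring rate are of order $\gamma$, which suggests a loss of $\gamma^2$. We avoid this by viewing the unsampled users as $k-1$ further samples, each of which contributes to Lemma 5.

**Lemma 8.** *The revenue of SF-ESP is at least $R_{opt}/(52300\,k)$.*

*Proof:* Assign each user independently and uniformly to one of $k$ blocks $B_0,\dots,B_{k-1}$, and take $X=B_0$. Call a block *$(t,V)$-good* if it contains a set $O$ with $b(O)\le W$ and $f(O)\ge5V$, all of whose members satisfy $t/2<f(j)\le V/2$.

Let $v(A)$ be the largest $f(j)$ over affordable $j\in A$, or $0$ if there is none. Apply Lemma 5 to the good blocks among $B_1,\dots,B_{k-1}$. By the symmetry of these blocks,
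$$200\,\mathbb E f(\mathcal N)\ge\mathbb E\,v(B_0)+\frac{\gamma(k-1)}{62}\,\mathbb E\,G,\tag{10}$$
where
$$G=\sum_{t,V}V\alpha_{B_0}(t,V)\,\mathbf 1\{B_1\text{ is }(t,V)\text{-good}\}.$$

Condition on $A=B_0\cup B_1$, and write $R=\mathrm{OPT}(A)$. We claim that
$$\mathbb E[G\mid A]\ge R/8\qquad\text{whenever }v(A)\le R/84 .\tag{11}$$

Assume $R>0$. Take an optimal set $O\subseteq A$ with no user of value zero, and order it by nondecreasing $f(j)$. Let $\delta_j$ be the marginal value of $j$ with respect to its predecessors. Then $\delta(O)=R$ and $\delta_j\le R/84$. By submodularity, $f(T)\ge\delta(T)$ for all $T\subseteq O$.

Let $L$ be the shortest prefix with $\delta(L)\ge R/2$, and let $H=O\setminus L$. Then $\delta(H)\ge R/2-R/84$. Choose $\tau,V\in\mathbb D$ with
$$\tau/2<\max_{j\in L}f(j)\le\tau,\qquad R/42<V\le R/21 .$$

By symmetry, with probability at least $1/2$ we have
$$\delta(H\cap B_1)\ge\delta(H)/2\ge41R/168\ge5V.$$
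Every $j\in H$ satisfies $\tau/2<f(j)\le R/84<V/2$. So on this event, $B_1$ is $(t,V)$-good for all $t\le\tau$. Since $42V>R\ge\mathrm{OPT}(B_0)$, the increments telescope and give
$$G\ge r_{B_0}(\tau)\ge\delta(L\cap B_0).$$
The last quantity has mean at least $R/4$, and it is independent of how $H$ is split. This proves (11).

Next, $\mathbb E\,v(B_0)\ge\mathbb E\,v(A)/2$ and $\gamma(k-1)\ge0.95$. Substituting in (10),
$$200\,\mathbb E f(\mathcal N)\ge\frac{\mathbb E[R\,\mathbf 1\{v(A)>R/84\}]}{168}+\frac{\mathbb E[R\,\mathbf 1\{v(A)\le R/84\}]}{523}\ge\frac{\mathbb E R}{523}.$$
Each user lies in $A$ with probability $2/k$. Applying $f(T)\ge\delta(T)$ to a globally optimal set gives $\mathbb E R\ge2R_{opt}/k$, and the lemma follows. □

*Proof of Theorem 1:* Every component of (6) is individually rational and budget feasible, and pays at most one bonus.

User $j$ can be hired by an ESP term only when $j\notin X$, and then neither its weight nor its set $Y$ depends on $b_j$. By the proof of Lemma 6, the weights of these terms have a finite sum. Each $\sigma_X$ either ignores $j$ or makes her a take-it-or-leave-it offer of $W$.

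Her expected utility is thus a nonnegative combination of her utilities in truthful mechanisms, with coefficients that do not depend on her bid. Both truthfulness claims follow from Lemma 3.

Lemma 7 gives privacy, which is preserved when bonuses are erased from the record. Lemma 8 and $k\le21/\epsilon$ give the revenue bound. □

## 5 Lower Bounds

We now show that the factor $\epsilon$ in Theorem 1 is necessary, and that the theorem does not extend to XOS functions, which are maxima of nonnegative additive functions. None of these bounds uses truthfulness.

**Theorem 2.** *Let $\epsilon\in(0,1]$. In each setting below, every individually rational and budget feasible mechanism with the stated privacy guarantee has a bid vector on which $R_{opt}>0$ and the revenue is at most $\rho R_{opt}$.*

*(a) $\epsilon$-record privacy, $f(S)=|S|$ and any $m$, with $\rho=\epsilon$.*

*(b) $\epsilon$-JDP, $f(S)=|S|$ and $m=\lceil1/\epsilon\rceil$, with $\rho=e\epsilon$.*

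*(c) $\epsilon$-JDP with $\epsilon\le1/2$, $f(S)=|S|$ and $m=2^Lq$, where $L=\lceil\log_2(1/\epsilon)\rceil$ and $q\ge1/\epsilon$ is any integer. Here $\rho=3e\epsilon L^2$, and the bid vector has $R_{opt}=q$.*

*(d) $\epsilon$-JDP and, for infinitely many $m$, a suitable XOS function, with $\rho=4\epsilon/\ln m$.*

*Proof:* (a) An unaffordable user always loses. By Definition 3, every user therefore loses with probability at least $e^{-\epsilon}\ge1-\epsilon$ at every bid. Take all bids to be zero.

(b) If all users bid $W$, at most one wins, so some user $j$ wins with probability at most $1/m$. Make the other users unaffordable one at a time. Then $R_{opt}=1$, and $j$ wins with probability at most $e^{\epsilon(m-1)}/m\le e\epsilon$.

(c) Rescale so that $W=q$, and order the users uniformly at random. Let $s_n$ be the number of winners when the first $n$ users bid $1$ and the rest are unaffordable.

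For $t\le n$, the first $t$ users all win with probability $\mathbb E\binom{s_n}{t}/\binom nt$. Passing from $n$ to $2n$ changes this probability by at most a factor $e^{\epsilon n}$. Also,
$$\big((s-t)_+/n\big)^t\le\tbinom st/\tbinom nt\le(s/n)^t .$$

Put $t_n=\lceil\epsilon Ln\rceil$. For $n\ge q$ we have $t_n\le\min\{n,2\epsilon Ln\}$. Let $u_n=(\mathbb E(s_n/n)^{t_n})^{1/t_n}$. The triangle inequality and the monotonicity of $L^p$ norms give
$$u_n\le t_n/n+e^{\epsilon n/t_n}u_{2n}\le2\epsilon L+e^{1/L}u_{2n}.$$
Budget feasibility gives $u_m\le q/m\le\epsilon$. After $L$ steps, $\mathbb E s_q/q\le u_q\le e(2\epsilon L^2+\epsilon)\le3e\epsilon L^2$.

(d) Take $n=\lceil s^2e^{\epsilon s}\rceil$ disjoint groups $G_1,\dots,G_n$ of size $s$. Let $f(S)=\max_l|S\cap G_l|$ and $W=s$. Let one uniformly random representative of each group bid $1$, and make everyone else unaffordable. The representative of a uniformly random group $G_l$ wins with probability at most $s/n$.

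Now let all members of $G_l$ bid $1$. Its representative then wins with probability at most $e^{\epsilon s}s/n$. Given the new bids, she is a uniformly random member of $G_l$, so $\mathbb E|\mathcal N\cap G_l|\le s^2e^{\epsilon s}/n\le1$.

Every other group has at most one winner. Hence the revenue is at most $2$ on average, while $R_{opt}=s$. For large $s$, the number of users $m=ns$ satisfies $\ln m\le2\epsilon s$. □

Part (c) shows that a loss of nearly the same order persists under JDP in arbitrarily large markets. It does not conflict with the ratio close to $1/2$ in [1], where the winner set is not protected.

## 6 Related Work

The closest work is that of Han et al. [1]. For identical values and a finite price set $\mathcal S$, their offline mechanism obtains half of the optimum for that price set, less $O(\log|\mathcal S|/\epsilon)$, and is $2\epsilon$-approximately truthful. They protect a price quoted to all users, whereas we protect the transactions that take place, so the privacy notions are formally incomparable. They also study an online model, which we do not. Bid privacy in crowdsensing is studied in [17], [18] for cost minimization without a budget.

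Budget feasible mechanisms were introduced by Singer [2]. Han and Lu [4] recently obtained a non-private ratio of $3.796$ for monotone submodular values. Our fallback to the single most valuable user comes from [2], and our use of a sample to estimate the optimum comes from [3].

Joint privacy was introduced in [5], and was applied to matchings and separable convex programs in [6], [7]. These algorithms publish private prices and need large supplies or slack in the constraints. Work on private submodular maximization [15], [19], [20] treats the opposite situation to ours: the function is sensitive, while the ground set and the costs are public. Definition 3 is similar in spirit to one-sided DP [16], which also permits a specified disclosure.

ESP is related to the exponential mechanism [8]. Huang and Kannan [9] made that mechanism exactly truthful in expectation for welfare maximization. They protect payments with additive noise, which preserves individual rationality only in expectation, and they have no budget. We are not aware of an earlier mechanism for submodular values that is truthful, budget feasible and jointly private for costs, with a ratio independent of the number of users.

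## 7 Conclusion and Discussions

For monotone submodular values, protecting the users' costs is compatible with exact truthfulness in expectation and a hard budget. The best possible approximation ratio is $\Theta(1/\epsilon)$ for $\epsilon\le1$, the same order as for identical users. Under joint privacy, XOS values are strictly harder.

Three questions remain open. First, our mechanism sums over all teams and solves submodular knapsack problems exactly, and we do not know whether a polynomial-time mechanism can match its ratio. Second, its truthfulness assumes risk-neutral users, and universal truthfulness would be stronger. Third, exact truthfulness relies on one bonus, whose recipient is seen to have accepted a price below her total payment. We do not know whether the bonus can be removed without the factor $1+\epsilon/20$ in Theorem 1.

## References

[1] K. Han, H. Liu, S. Tang, M. Xiao, and J. Luo, "Differentially private mechanisms for budget limited mobile crowdsourcing," *IEEE Transactions on Mobile Computing*, DOI 10.1109/TMC.2018.2848265.

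[2] Y. Singer, "Budget feasible mechanisms," in *FOCS*, 2010.

[3] X. Bei, N. Chen, N. Gravin, and P. Lu, "Budget feasible mechanism design: From prior-free to Bayesian," in *STOC*, 2012.

[4] K. Han and P. Lu, "Improved budget-feasible mechanisms for submodular valuations: Beating 4 deterministically in linear time," arXiv:2612.47310, 2026.

[5] M. Kearns, M. Pai, A. Roth, and J. Ullman, "Mechanism design in large games: Incentives and privacy," in *ITCS*, 2014.

[6] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu, "Private matchings and allocations," in *STOC*, 2014.

[7] J. Hsu, Z. Huang, A. Roth, and Z. S. Wu, "Jointly private convex programming," in *SODA*, 2016.

[8] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS*, 2007.

[9] Z. Huang and S. Kannan, "The exponential mechanism for social welfare: Private, truthful, and nearly optimal," in *FOCS*, 2012.

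[10] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Mathematics of Operations Research*, 1980.

[11] B. Dutta and D. Ray, "A concept of egalitarianism under participation constraints," *Econometrica*, 1989.

[12] B. Dutta, "The egalitarian solution and reduced game properties in convex games," *International Journal of Game Theory*, 1990.

[13] R. Cole, V. Gkatzelis, and G. Goel, "Mechanism design for fair division: Allocating divisible items without payments," in *EC*, 2013.

[14] R. Myerson, "Optimal auction design," *Mathematics of Operations Research*, 1981.

[15] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon, "Individualized privacy accounting via subsampling with applications in combinatorial optimization," in *ICML*, 2024.

[16] I. Kotsogiannis, S. Doudalis, S. Haney, A. Machanavajjhala, and S. Mehrotra, "One-sided differential privacy," in *ICDE*, 2020.

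[17] H. Jin, L. Su, B. Ding, K. Nahrstedt, and N. Borisov, "Enabling privacy-preserving incentives for mobile crowd sensing systems," in *ICDCS*, 2016.

[18] J. Lin, D. Yang, M. Li, J. Xu, and G. Xue, "BidGuard: A framework for privacy-preserving crowdsensing incentive mechanisms," in *CNS*, 2016.

[19] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar, "Differentially private combinatorial optimization," in *SODA*, 2010.

[20] R. Zadicario and T. Milo, "Differentially private submodular maximization with a knapsack constraint," arXiv:2606.14951, 2026.
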